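\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\bigskip}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{On the Largest Crowd\\That Sustains a Discounted Free-for-All}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the discounted static duel with $N$ players of equal accuracy $p\in(0,1)$, who act simultaneously, may abstain, and are paid only for staying alive. For two players, always shooting is a Nash equilibrium (NE) at every discount factor $\gamma\in(0,1)$. We ask whether this remains true of the \emph{free-for-all}, in which everybody always shoots at a uniformly random living opponent. We prove that the free-for-all is a NE exactly when $N\leq N^{\ast}(\gamma,p)$, where $N^{\ast}$ is at least three and is always \emph{finite}. For $p\leq1/2$ we show that $(1-\gamma)\ln N^{\ast}$ has a positive limit as $\gamma\rightarrow1$. We express this limit through the survival probabilities of group Russian roulette; it equals $p\ln(2/p)+O(p^{2})$ for small $p$. For $p>1/2$ we obtain the corresponding upper bound. In contrast, always shooting at the next living player around a ring is a NE for all $N$, $\gamma$ and $p$.
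\end{abstract}

\section{Introduction\label{sec01}}

This paper concerns a \emph{static Nuel}, i.e., a duel among $N$ players. In every round each living player either abstains or fires at a living opponent. The shots are simultaneous and each kills with probability $p\in(0,1)$. A player's payoff is his lifetime, discounted by $\gamma\in(0,1)$.

The two-player game was introduced by Kehagias \cite{Kehagias}, who showed that its stationary Nash equilibria (NE) are ``nobody shoots'' and ``everybody always shoots'', and proposed the $N$-player game for further study. The first equilibrium obviously persists for every $N$. We ask about the second: \emph{how many players can be kept shooting by mutual fear alone?} The only stationary way to always shoot while treating all opponents alike is to aim uniformly at random. We call this profile the \emph{free-for-all}.

Earlier work on such games is mostly about three players. The simultaneous truel is analyzed in \cite{Kilgour} and peaceful play in the truel in \cite{Knuth}. For general $N$, there are simulations in \cite{Amengual}, an undiscounted model in \cite{Ilinskiy}, and an existence theorem for stationary NE under sequential, compulsory shooting in \cite{Mastrakoulis}. With $p=1$, the play of the free-for-all is the \emph{group Russian roulette} of \cite{Winkler}. Its probability of leaving a survivor oscillates in $\ln N$ and has no limit \cite{Brug,Cator}; related elimination processes are treated in \cite{Janson}. These probabilistic works involve no choices. To decide whether shooting pays we need the \emph{sign} of payoff differences of order $N^{-2}$, which they do not provide. To our knowledge the question has not been raised before.

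Our answer is the following.

\begin{enumerate}
\item For all $\gamma,p\in(0,1)$ there is a finite $N^{\ast}(\gamma,p)\geq3$ such that the free-for-all is a NE iff $N\leq N^{\ast}(\gamma,p)$. The failure for large $N$ cannot be repaired by changing the common shooting probabilities at a fixed finite set of group sizes (Propositions \ref{finite} and \ref{small}).

\item For $p\leq1/2$ we have
\[
N^{\ast}(\gamma,p)=\exp\left(\frac{c_{-}(p)+o(1)}{1-\gamma}\right)\qquad\text{as }\gamma\rightarrow1,
\]
with a constant $c_{-}(p)>0$ which we identify. For $p>1/2$ we prove only the upper bound. For every $p\in(0,1)$, an asymptotic formula of the same form holds for the largest group in which a single abstention does not pay (Proposition \ref{main}).

\item The obstacle is the lack of coordination. Shooting around a ring is a NE for all $N$, $\gamma$ and $p$ (Proposition \ref{ring}).
\end{enumerate}

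Section \ref{sec02} gives the rules. Section \ref{sec03} introduces the strategies and estimates their payoffs, and Section \ref{sec04} derives the equilibrium results. Section \ref{sec05} explains the mechanism behind them, and Section \ref{sec06} lists what remains open.

\section{The Game\label{sec02}}

The players are $P_{1},\ldots,P_{N}$, with $N\geq2$. The \emph{state} is the set of living players, and at $t=0$ everybody is alive. In each round $t\in\{1,2,\ldots\}$ the living players, knowing the history, choose simultaneously whether to abstain or to shoot at one living opponent. Shots hit independently with probability $p\in(0,1)$, and whoever is hit dies. A sole survivor lives for ever. The \emph{normalized total payoff} of $P_{i}$ is
\[
(1-\gamma)\sum_{t=0}^{\infty}\gamma^{t}\,\mathbf{1}\{P_{i}\text{ is alive after round }t\},
\]
so death in round $T$ yields $1-\gamma^{T}$. We denote this game by $\Gamma(N,\gamma,p)$. For $N=2$ it is the game of \cite{Kehagias} with equal accuracies.

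A \emph{strategy} maps finite histories to distributions over actions, and it is \emph{stationary} if it depends only on the current state. A profile is a NE if no player can raise his expected payoff by switching to any other strategy. Against stationary opponents a player faces a finite discounted Markov decision process. Hence a stationary profile is a NE from every state iff nobody gains, at any state, by deviating for one round only \cite{Puterman}.

Throughout, $n$ denotes the current number of living players, and
\[
q=1-p,\qquad\lambda=e^{-p},\qquad\kappa=\frac{p^{2}}{2(e^{p}-1)}.
\]
Unless otherwise stated, constants in $O(\cdot)$ depend only on $p$.

\section{Some Strategies and Their Payoffs\label{sec03}}

\subsection{The Ring Strategy $\sigma^{\circ}$}

Under $\sigma^{\circ}$ a player always shoots at the next living player in the cyclic order $P_{1},\ldots,P_{N},P_{1}$. Suppose that $n$ living players use it, and relabel them $1,\ldots,n$. While at least two are alive, each is the target of exactly one shot per round. So we can sample in advance independent geometric times $T_{1},\ldots,T_{n}$ at which these shots first hit. Player $1$ dies, at time $T_{1}$, iff $T_{1}\leq\max_{2\leq j\leq n}T_{j}$. His expected payoff is therefore
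\begin{equation}
w_{1}=1,\qquad w_{n}=1-\E\left[\gamma^{T_{1}}\mathbf{1}\left\{T_{1}\leq\max_{2\leq j\leq n}T_{j}\right\}\right]\quad(n\geq2),\label{eqring}
\end{equation}
which is nonincreasing in $n$.

\subsection{The Anonymous Strategies $\sigma^{x}$ and $\sigma^{D}$}

Let $x=(x_{2},x_{3},\ldots)$ with $x_{n}\in[0,1]$. Under the \emph{anonymous} strategy $\sigma^{x}$, when $n$ players are alive, a player shoots with probability $x_{n}$, at a uniformly random living opponent. The profiles $(\sigma^{x},\ldots,\sigma^{x})$ are exactly the stationary profiles invariant under all relabelings of the players. When all $x_{n}=1$ we write $\sigma^{D}$. The free-for-all is $(\sigma^{D},\ldots,\sigma^{D})$.

Suppose everybody uses $\sigma^{x}$. Let $v_{n}$ be the expected payoff of each of $n$ living players and put $u_{n}=nv_{n}$, with $u_{0}=0$ and $u_{1}=1$. Let $M_{n}$ be the number of survivors of one round in which all $n\geq2$ players shoot at random, and let $\pi_{n}(m)=\Pr(M_{n}=m)$. A given player survives this round with probability
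\[
\alpha_{n}=\left(1-\frac{p}{n-1}\right)^{n-1}\leq\lambda .
\]
As a function of $1/n$, this is analytic near zero. Expanding it gives
\begin{equation}
\E M_{n}=n\alpha_{n}=\lambda n-\frac{\lambda p^{2}}{2}+\eta_{n},\qquad\eta_{n}=O(n^{-1}),\qquad\eta_{n}-\eta_{n-1}=O(n^{-2}).\label{eqmean}
\end{equation}
Whenever $x_{n}=1$, summing the payoffs of all players gives
\begin{equation}
u_{n}=(1-\gamma)n+\gamma\,\E u_{M_{n}}.\label{equ}
\end{equation}
We measure the benefit of having one opponent fewer by
\[
d_{0}=d_{1}=0,\qquad d_{n}=n(n-1)(v_{n-1}-v_{n})=u_{n}-n(u_{n}-u_{n-1})\quad(n\geq2).
\]

Next we compute the value of one shot when $x_{n}=1$. Whatever he does, a given player survives the round with probability $\alpha_{n}$. Conditionally on his survival, let $Y_{n}$ be the number of his opponents who are not hit by his other opponents. Then $Y_{2}=1$. For $n\geq3$ the opponents' shots remain independent, and each hits a specified other opponent with probability $p/(n-1-p)$. Thus $Y_{n}$ has the law of $M_{n-1}$ with $p$ replaced by
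\begin{equation}
p^{\prime}=\frac{p(n-2)}{n-1-p}=p+O(n^{-1}).\label{eqpprime}
\end{equation}
By symmetry, whichever target the player chooses, his own shot kills one of these $Y_{n}$ players with conditional probability $pY_{n}/(n-1)$. So the payoff from shooting minus the payoff from abstaining in this round only is
\begin{equation}
\frac{\gamma p\,\alpha_{n}}{n-1}\,\E\left[Y_{n}(v_{Y_{n}}-v_{Y_{n}+1})\right]=\frac{\gamma p}{n(n-1)}\,G_{n},\qquad G_{n}=n\alpha_{n}\,\E\left[\frac{d_{Y_{n}+1}}{Y_{n}+1}\right],\label{eqG}
\end{equation}
where $Y_{n}=0$ contributes zero.

For $\sigma^{D}$ we also write $d_{n}(\gamma)$ and $G_{n}(\gamma)$. Since $\pi_{n}(n)=q^{n}<1$, equation (\ref{equ}) shows that these are rational functions of $\gamma$ with no pole in $[0,1]$, so we may set $\gamma=1$. In that case $u_{n}$ becomes
\[
s_{n}=\Pr(\text{a free-for-all among }n\text{ players leaves a survivor}).
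\]

\subsection{One Round of Random Shooting}

For $n\geq3$ and $m\in\mathbb{Z}$ let $K_{n}(m)=\Pr(M_{n}\geq m)-\Pr(M_{n-1}\geq m)$. Summation by parts gives, for every sequence $f$,
\begin{equation}
\E f_{M_{n}}-\E f_{M_{n-1}}=\sum_{m=1}^{n}K_{n}(m)(f_{m}-f_{m-1}).\label{eqparts}
\end{equation}
For $1\leq m\leq n$ put
\[
R_{n}(m)=\frac{n}{m}K_{n}(m),\qquad W_{n}(m)=\frac{n\alpha_{n}}{m}\Pr(Y_{n}+1=m),
\]
and let both vanish for other $m$. Note that $G_{n}=\sum_{m}W_{n}(m)d_{m}$.

We will use the following \emph{insertion coupling} of $M_{n-1}$ and $M_{n}$.\footnote{Comparing processes started from neighbouring sizes is also the method of \cite{Janson}, where stochastic monotonicity is assumed, and of \cite{Brug}, where a different coupling is used. The relevance of the total variation distance between neighbouring rounds is pointed out in \cite{Cator}.} Start with a round $\omega=(\omega_{1},\ldots,\omega_{n-1})$ among $P_{1},\ldots,P_{n-1}$, where $\omega_{i}$ is either ``miss'' or the victim of $P_{i}$. \emph{Mark} each of these players independently with probability $1/(n-1)$. Divert to $P_{n}$ every hit made by a marked player, and let $P_{n}$ fire an independent random shot. The shots are still independent, and each hits each opponent with probability $p/(n-1)$. So the result is a round among $n$ players.

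We write $\Vert\cdot\Vert$ for the $\ell^{1}(\mathbb{Z})$ norm and use three standard inequalities \cite{Boucheron}. If $F$ is a function of $k$ independent variables, and changing one of them changes $F$ by at most $b$, then
\[
\Pr(|F-\E F|\geq y)\leq2e^{-2y^{2}/(kb^{2})}\ \text{(McDiarmid)},\qquad\operatorname{Var}F\leq kb^{2}\ \text{(Efron--Stein)}.
\]
Also, the squared $\ell^{1}$ distance of two laws is at most twice their relative entropy (Pinsker).

\begin{proposition}
\label{kernel}\normalfont For every $p\in(0,1)$, $\Vert R_{n}-\pi_{n}\Vert+\Vert W_{n}-\pi_{n}\Vert=O(n^{-1/3})$.
\end{proposition}

\begin{proof}
Let $S$ be the shift, $Sf(m)=f(m-1)$, and let $\nu_{n}$ be the law of $Y_{n}$.

\medskip\noindent\underline{\textbf{Step I:}} $\Vert S\pi_{n}-\pi_{n}\Vert=O(n^{-1/2})$. Let $J$ be the number of players at whom exactly one shot is aimed. We have $\E J=n(1-\frac{1}{n-1})^{n-2}\geq n/e$, and changing one aim changes $J$ by at most $2$. So $J\geq n/3$ except with exponentially small probability. Given the aims, distinct players survive independently, and $M_{n}$ is a binomial $(J,q)$ variable plus an independent variable. By unimodality, the distance of this binomial law from its shift is twice its largest atom, which is $O(J^{-1/2})$.

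\medskip\noindent\underline{\textbf{Step II:}} $\Vert\nu_{n}-\pi_{n-1}\Vert=O(n^{-1/2})$. Given the number of hits, the law of a round does not depend on the accuracy. By (\ref{eqpprime}), the binomial laws with parameters $(n-1,p^{\prime})$ and $(n-1,p)$ have relative entropy at most $(n-1)(p-p^{\prime})^{2}/(pq)=O(n^{-1})$. Now apply Pinsker's inequality.

\medskip\noindent\underline{\textbf{Step III:}} $\Vert K_{n}-\lambda\pi_{n-1}\Vert=O(n^{-1/3})$. In the insertion coupling let $\xi=M_{n}-M_{n-1}$ and $\phi_{j}(\omega)=\Pr(\xi=j\mid\omega)$. We have $\xi\geq-1$, and $\xi-1$ is at most the number of marked players. Hence $\Pr(\xi=j)\leq1/(j-1)!$ for $j\geq1$.

Let $\omega$ and $\omega^{\prime}$ differ only in coordinate $i$, and use for both the same marks and the same shot of $P_{n}$. Write $\xi$ as the survival indicator of $P_{n}$ plus the changes in the survival indicators of the other players. Each term is the same for $\omega$ and $\omega^{\prime}$ unless one of the following occurs.

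\begin{enumerate}
\item $P_{i}$ is marked.
\item $P_{n}$ hits one of the (at most two) victims $\omega_{i},\omega_{i}^{\prime}$.
\item One of these victims is hit in $\omega$ by some player other than $P_{i}$, and all such players are marked.
\end{enumerate}

\noindent Thus $|\phi_{j}(\omega)-\phi_{j}(\omega^{\prime})|\leq5/(n-1)$. By the Efron--Stein inequality, $\E|\phi_{j}-\Pr(\xi=j)|=O(n^{-1/2})$ uniformly in $j$. This expectation is also at most $2\Pr(\xi=j)$. Now
\[
K_{n}(m)=\sum_{j\geq-1}\E\left[\phi_{j}(\omega)\left(\mathbf{1}\{M_{n-1}+j\geq m\}-\mathbf{1}\{M_{n-1}\geq m\}\right)\right].
\]
As a function of $m$, the difference of indicators has norm $|j|$. So replacing each $\phi_{j}$ by its mean changes $K_{n}$ by $O(n^{-1/2}\ln^{2}n)$ in norm; here we use the first bound for $j\leq\ln n$ and the second for $j>\ln n$.

The expected difference of indicators is $\sum_{i=1}^{j}S^{i}\pi_{n-1}$ for $j\geq0$ and $-\pi_{n-1}$ for $j=-1$. By Step I it is within $O(j^{2}n^{-1/2})$ of $j\pi_{n-1}$. Therefore
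\[
\Vert K_{n}-(\E\xi)\pi_{n-1}\Vert=O(n^{-1/2}\ln^{2}n),
\]
and $\E\xi=\lambda+O(n^{-2})$ by (\ref{eqmean}).

\medskip\noindent\underline{\textbf{Step IV.}} Since $\pi_{n}(m)-\pi_{n-1}(m)=K_{n}(m)-K_{n}(m+1)$, Steps I and III give $\Vert\pi_{n}-\pi_{n-1}\Vert=O(n^{-1/3})$. So both $K_{n}/\lambda$ and $S\nu_{n}$ are within $O(n^{-1/3})$ of $\pi_{n}$.

The variables $M_{n}$, $M_{n-1}$ and $Y_{n}+1$ have mean $\lambda n+O(1)$, and changing one shot changes each by at most $1$. By McDiarmid's inequality, $K_{n}(m)$ and $S\nu_{n}(m)$ are $O(\exp(-n^{1/3}))$ when $|m-\lambda n|>n^{2/3}$. These $m$ are negligible even after weighting by $n/m$. For the remaining $m$, both $\lambda n/m$ and $n\alpha_{n}/m$ equal $1+O(n^{-1/3})$. The claim follows.
\end{proof}

\subsection{Many Rounds of Random Shooting}

Let $(Z_{t})$ be the Markov chain which moves from $n\geq2$ according to $\pi_{n}$ and is absorbed at $0$ and $1$. We write $\E_{n}$ and $\Pr_{n}$ when $Z_{0}=n$. For an integer $L\geq1$ put $\tau_{L}=\min\{t:Z_{t}\leq L\}$.

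\begin{proposition}
\label{chain}\normalfont Uniformly in $n>L\geq1$,
\begin{equation}
\E_{n}\sum_{t<\tau_{L}}Z_{t}^{-1/3}=O(L^{-1/3}),\qquad\Pr\nolimits_{n}(Z_{\tau_{L}}<\lambda L/2)=O(L^{-1/3}).\label{eqchain}
\end{equation}
For fixed $L$, $\tau_{L}/\ln n\rightarrow1/p$ in probability as $n\rightarrow\infty$.
\end{proposition}

\begin{proof}
Since $\E M_{n}\leq\lambda n$, we have $\E_{n}[Z_{t}\mathbf{1}\{Z_{t}\geq2\}]\leq\lambda^{t}n$. So a chain started in $(y,2y]$, with $y\geq1$, is still there after $t$ steps with probability at most $2\lambda^{t}$. The expected time spent in such an interval is thus at most $2/(1-\lambda)$. Summing over $y=L,2L,4L,\ldots$ gives the first bound.

Fix $\mu\in(0,\lambda)$. McDiarmid's inequality gives $\Pr(M_{m}<\mu m)=O(m^{-1/3})$, with a constant depending on $\mu$. By the first bound, outside an event of probability $O(L^{-1/3})$ we have $Z_{t+1}\geq\mu Z_{t}$ for all $t<\tau_{L}$. Taking $\mu=\lambda/2$ gives the second bound.

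Applying the same observation at the level $L^{\prime}=\lceil\ln n\rceil$ shows that, with probability tending to one,
\[
\tau_{L}\geq\tau_{L^{\prime}}\geq\frac{\ln(n/L^{\prime})}{\ln(1/\mu)}.
\]
Since $\mu<\lambda$ is arbitrary and $\Pr_{n}(\tau_{L}>t)\leq\lambda^{t}n$, the last claim follows.
\end{proof}

\noindent The next proposition is our main estimate. It says that the distance of $d_{n}$ from a \emph{negative} constant is discounted once for every round of fighting. Let
\[
A=\frac{1-\gamma}{1-\gamma\lambda}\in[0,1],\qquad B=\frac{\gamma p^{2}}{2(e^{p}-\gamma)}\in(0,\kappa].
\]
At $\gamma=1$ we have $A=0$ and $B=\kappa$.

\begin{proposition}
\label{transport}\normalfont Let $L_{0}\geq1$. Suppose that either $\gamma\in(0,1)$ and $x_{n}=1$ for all $n>L_{0}$, or $\gamma=1$ and all $x_{n}=1$. Then $d_{n}=O(1)$ and, for $n>L>L_{0}$,
\begin{align}
d_{n}+B&=\E_{n}\left[\gamma^{\tau_{L}}\left(d_{Z_{\tau_{L}}}+B\right)\right]+O(L^{-1/3}),\label{eqT}\\
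\gamma(G_{n}+B)&=d_{n}+B+O(n^{-1/3}).\label{eqGd}
\end{align}
The constants depend only on $p$ and $L_{0}$; in particular they do not depend on $\gamma$.
\end{proposition}

\begin{proof}
If a sequence satisfies $f_{m}=\gamma\E f_{M_{m}}+e_{m}$ for all $m>L$, then iteration gives
\begin{equation}
f_{n}=\E_{n}\left[\gamma^{\tau_{L}}f_{Z_{\tau_{L}}}+\sum_{t<\tau_{L}}\gamma^{t}e_{Z_{t}}\right].\label{eqstop}
\end{equation}
Put $g_{n}=u_{n}-An+B$, $a_{0}=0$ and $a_{n}=n(g_{n}-g_{n-1})$ for $n\geq1$. Then
\[
d_{n}+B=g_{n}-a_{n}\qquad(n\geq0).
\]
Since $0\leq u_{m}\leq m$, we have $|g_{m}|\leq m+\kappa$ and $|a_{m}|\leq2m(m+\kappa)$. From (\ref{eqmean}), (\ref{equ}) and the choice of $A$ and $B$,
\begin{equation}
g_{n}=\gamma\,\E g_{M_{n}}+\gamma A\eta_{n}\qquad(n>L_{0}).\label{eqg}
\end{equation}
So $g_{n}=O(1)$, by (\ref{eqchain}) and (\ref{eqstop}). Taking differences in (\ref{eqg}) and using (\ref{eqparts}), we get
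\begin{equation}
a_{n}=\gamma\sum_{m=1}^{n}R_{n}(m)a_{m}+\gamma An(\eta_{n}-\eta_{n-1})\qquad(n>L_{0}+1).\label{eqa}
\end{equation}
Let $a_{n}^{\ast}=\max_{m\leq n}|a_{m}|$. Proposition \ref{kernel} and (\ref{eqmean}) turn (\ref{eqa}) into
\begin{equation}
a_{n}=\gamma\,\E a_{M_{n}}+O\left(n^{-1/3}(1+a_{n}^{\ast})\right).\label{eqa2}
\end{equation}
Apply (\ref{eqchain}) and (\ref{eqstop}) at every starting point in $(L,n]$. This gives
\[
a_{n}^{\ast}\leq a_{L}^{\ast}+CL^{-1/3}(1+a_{n}^{\ast})\qquad(n>L>L_{0}),
\]
with $C$ depending only on $p$. Choosing one $L$ with $CL^{-1/3}\leq1/2$ shows that $a_{n}=O(1)$, hence $d_{n}=O(1)$.

Subtracting (\ref{eqa2}) from (\ref{eqg}) now yields
\[
d_{n}+B=\gamma\,\E\left[d_{M_{n}}+B\right]+O(n^{-1/3}).
\]
With (\ref{eqchain}) and (\ref{eqstop}) this proves (\ref{eqT}). It also proves (\ref{eqGd}), because Proposition \ref{kernel} gives $G_{n}=\E d_{M_{n}}+O(n^{-1/3})$.
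\end{proof}

\subsection{The Undiscounted Payoff of $\sigma^{D}$}

In this subsection $\gamma=1$, so that $a_{n}=n(s_{n}-s_{n-1})$ and $d_{n}(1)=s_{n}-a_{n}$. By Proposition \ref{transport}, the following numbers are finite:
\[
d_{-}=\liminf_{n\rightarrow\infty}d_{n}(1),\qquad d_{+}=\limsup_{n\rightarrow\infty}d_{n}(1).
\]

\begin{proposition}
\label{window}\normalfont For every $p\in(0,1)$ the following hold.
\begin{enumerate}
\item $s_{n}\geq s_{2}=2q/(1+q)$ for all $n\geq1$. Moreover $d_{-}\leq1$ and $d_{+}\geq s_{2}>0$.
\item As $L\rightarrow\infty$, the minimum and the maximum of $d_{m}(1)$ over $\lambda L/2\leq m\leq L$ tend to $d_{-}$ and $d_{+}$ respectively.
\end{enumerate}
\end{proposition}

\begin{proof}
Everybody dies in a round iff the aims form a permutation and all shots hit. The same aims with exactly one miss leave one survivor. Hence $\pi_{n}(1)\geq(2q/p)\pi_{n}(0)$, i.e.,
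\[
\pi_{n}(1)\geq\frac{2q}{1+q}\left(\pi_{n}(0)+\pi_{n}(1)\right),
\]
with equality for $n=2$. Induction in $s_{n}=\E s_{M_{n}}$ gives $s_{n}\geq s_{2}=2q/(1+q)$. Since $s_{n}/n\rightarrow0$, telescoping gives
\[
s_{n}=\sum_{m>n}\frac{n}{m(m-1)}\,d_{m}(1).
\]
The weights sum to one, so $d_{-}\leq1$ and $d_{+}\geq s_{2}$.

By (\ref{eqchain}) and (\ref{eqT}), every $d_{n}(1)$ with $n>L$ is at least the minimum over $[\lambda L/2,L]$, up to an error $O(L^{-1/3})$. So this minimum is at most $d_{-}+O(L^{-1/3})$. Its lower limit is at least $d_{-}$ by definition. The maximum is treated in the same way.
\end{proof}

\noindent We also need $d_{n}(1)$ to be positive at \emph{every} size, and here asymptotic estimates are not enough. The next proposition shows in particular that, for $p\leq1/2$, a player's probability $s_{n}/n$ of being the sole survivor is strictly decreasing in $n$.

\begin{proposition}
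\label{positive}\normalfont For $p\leq1/2$ and every $n\geq2$,
\[
\frac{1}{24}\leq1-\frac{23}{12}\,p\leq d_{n}(1)\leq1+2p.
\]
\end{proposition}

\begin{proof}
We have $1\geq s_{n}\geq s_{2}=1-\frac{p}{2-p}\geq1-\frac{2}{3}p$. So it suffices to prove
\begin{equation}
-2p\leq a_{n}\leq\tfrac{5}{4}\,p\qquad(n\geq2).\label{eqgoal}
\end{equation}
By (\ref{eqa}), $a_{n}=\sum_{m}R_{n}(m)a_{m}$ for $n\geq3$. We will show that the weights are nonnegative and compute their sum exactly.

\medskip\noindent\underline{\textbf{Step I:}} $R_{n}\geq0$. Let $z_{n}=\pi_{n}(0)=\Delta_{n}(p/(n-1))^{n}$, where $\Delta_{n}$ is the number of derangements of $n$ objects. Since $\Delta_{n+1}=(n+1)\Delta_{n}\pm1\leq(n+2)\Delta_{n}$ for $n\geq2$,
\[
\frac{z_{n+1}}{z_{n}}\leq p\,\frac{n+2}{n}\left(1-\frac{1}{n}\right)^{n}\leq p.
\]
Hence $R_{n}(1)=n(z_{n-1}-z_{n})\geq0$. Using $z_{3}=p^{3}/4$ and $z_{4}=p^{4}/9$, we also get
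\begin{equation}
\sum_{n\geq4}R_{n}(1)=4z_{3}+\sum_{n\geq4}z_{n}\leq\frac{10}{9}\,p^{3}\leq\frac{5}{9}\,p^{2}.\label{eqsum1}
\end{equation}

Now let $m\geq2$. In the insertion coupling, condition on the set of diverted shots and on the outcomes of the other shots of $P_{1},\ldots,P_{n-1}$. Let $k$ be the number of these players who are not hit by the undiverted shots. There are three possibilities.

\begin{enumerate}
\item No shot is diverted. Then $M_{n}\geq k=M_{n-1}$.
\item Some shot is diverted and $k\leq1$. Then $M_{n-1}<m$.
\item Some shot is diverted and $k\geq2$. Then $M_{n}$ equals $k-1$ with probability $pk/(n-1)$, and $k$ otherwise. On the other hand $M_{n-1}\leq k$, and the original victim of a diverted shot is uniform over $n-2$ players. So $M_{n-1}\leq k-1$ with probability at least $(k-1)/(n-2)$, which is at least $pk/(n-1)$ because $p\leq1/2$.
\end{enumerate}

\noindent In each case $\{M_{n}\geq m\}$ is conditionally at least as likely as $\{M_{n-1}\geq m\}$. Thus $R_{n}(m)\geq0$.

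\medskip\noindent\underline{\textbf{Step II:}} the sum of the weights. Let $H_{m}=\sum_{j=1}^{m}1/j$, with $H_{0}=0$, and let $r=p/(n-1)$. We claim that
\begin{equation}
\E H_{M_{n}}=H_{n}-p-\delta_{n},\qquad\delta_{n}=\sum_{i=2}^{n}\frac{(-r)^{i}}{i}.\label{eqH}
\end{equation}
For $0\leq j\leq n$, the probability that $j$ specified players all survive is
\[
(1-jr)^{n-j}(1-jr+r)^{j}=\sum_{i=0}^{n}\binom{j}{i}r^{i}(1-jr)^{n-i}.
\]
The right side is a polynomial $f(j)$ of degree at most $n$, with $f(0)=1$. So $h(j)=(f(j)-1)/j$ is a polynomial of degree less than $n$, and its $n$-th difference vanishes. From $H_{m}=\sum_{j\geq1}(-1)^{j-1}\binom{m}{j}/j$ and $\E\binom{M_{n}}{j}=\binom{n}{j}f(j)$ we obtain
\[
\E H_{M_{n}}=H_{n}+\sum_{j=1}^{n}(-1)^{j-1}\binom{n}{j}h(j)=H_{n}+h(0).
\]
Finally $h(0)=f^{\prime}(0)=-nr+\sum_{i=1}^{n}(-1)^{i-1}r^{i}/i=-p-\delta_{n}$, which proves (\ref{eqH}).

Applying (\ref{eqparts}) to the sequence $H$ gives
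\[
\sum_{m}R_{n}(m)=1+\varepsilon_{n},\qquad\varepsilon_{n}=n(\delta_{n-1}-\delta_{n}).
\]
The sum defining $\delta_{n}$ alternates, so $\frac{r^{2}}{2}(1-\frac{2r}{3})\leq\delta_{n}\leq\frac{r^{2}}{2}$. Since $(1-\frac{1}{n})^{2}\leq1-\frac{2r}{3}$, it follows that $\delta_{n+1}\leq\delta_{n}$. Thus $\varepsilon_{n}\geq0$ and
\begin{equation}
\sum_{n\geq4}\varepsilon_{n}=4\delta_{3}+\sum_{n\geq4}\delta_{n}\leq\frac{p^{2}}{2}\left(1+\sum_{k\geq3}\frac{1}{k^{2}}\right)\leq\frac{7}{10}\,p^{2}.\label{eqsum2}
\end{equation}

\medskip\noindent\underline{\textbf{Step III:}} initial values. We have $a_{1}=1$ and $a_{2}=-\frac{2p}{2-p}\in[-\frac{4}{3}p,0)$. Also $\pi_{3}(1)=\frac{9}{4}p^{2}q+\frac{3}{4}p^{3}$ and
\[
(1-q^{3})(s_{3}-s_{2})=\pi_{3}(1)(1-s_{2})-z_{3}s_{2}.
\]
Therefore
\begin{equation}
0<a_{3}=\frac{3p^{2}(3+4q)}{4(1+q)(1+q+q^{2})}\leq\frac{10}{7}\,p^{2}\leq\frac{5}{7}\,p.\label{eqa3}
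\end{equation}
The bound $\frac{10}{7}p^{2}$ is equivalent to $23+4q\leq80q^{2}+40q^{3}$, and for $q\geq1/2$ the number $50q$ lies between these two sides.

\medskip\noindent\underline{\textbf{Step IV:}} induction. Let $n\geq4$. Since $R_{n}(n)=q^{n}$,
\[
(1-q^{n})a_{n}=R_{n}(1)+\sum_{m=2}^{n-1}R_{n}(m)a_{m},\qquad\sum_{m=2}^{n-1}R_{n}(m)\leq1-q^{n}+\varepsilon_{n}.
\]
Moreover $1-q^{n}\geq p(1+q+q^{2}+q^{3})\geq\frac{15}{8}p$. So the positive numbers $b_{n}=\max_{2\leq m\leq n}a_{m}$ and $b_{n}^{\prime}=\max_{2\leq m\leq n}(-a_{m})$ satisfy
\[
b_{n}\leq b_{n-1}+\frac{8}{15p}\left(R_{n}(1)+\varepsilon_{n}b_{n-1}\right),\qquad b_{n}^{\prime}\leq b_{n-1}^{\prime}\left(1+\frac{8\varepsilon_{n}}{15p}\right).
\]
Suppose that $b_{n-1}\leq\frac{5}{4}p$, so that $b_{n-1}\leq\frac{5}{8}$. Summing the first inequality from $4$ to $n$ and using (\ref{eqsum1}), (\ref{eqsum2}) and (\ref{eqa3}), we get
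\[
b_{n}\leq\frac{5}{7}\,p+\frac{8}{15}\left(\frac{5}{9}+\frac{7}{10}\cdot\frac{5}{8}\right)p=\left(\frac{5}{7}+\frac{143}{270}\right)p<\frac{5}{4}\,p.
\]
The second inequality and (\ref{eqsum2}) give $b_{n}^{\prime}\leq\frac{4}{3}p\,e^{1/5}<2p$. This proves (\ref{eqgoal}).
\end{proof}

\section{Nash Equilibria\label{sec04}}

We begin with coordinated shooting, for which the number of players does not matter.

\begin{proposition}
\label{ring}\normalfont For every $N\geq2$ and all $\gamma,p\in(0,1)$, $(\sigma^{\circ},\ldots,\sigma^{\circ})$ is a NE of $\Gamma(N,\gamma,p)$.
\end{proposition}

\begin{proof}
A player's action does not affect his survival in the current round. Nobody else aims at his successor, so under $\sigma^{\circ}$ his hit always causes one additional death. A hit on any other target causes at most one, and abstention causes none. By (\ref{eqring}), his continuation payoff is nonincreasing in the number of survivors. Hence no one-round deviation pays.
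\end{proof}

\noindent Random shooting, on the other hand, breaks down in every sufficiently large crowd.

\begin{proposition}
\label{finite}\normalfont Fix $\gamma,p\in(0,1)$.
\begin{enumerate}
\item Fix $L_{0}\geq1$ and let $x_{n}=1$ for all $n>L_{0}$. In $(\sigma^{x},\ldots,\sigma^{x})$, a player who abstains in the first round gains
\[
\left(\frac{\gamma^{2}p^{3}}{2(e^{p}-\gamma)}+o(1)\right)\frac{1}{N^{2}}\qquad\text{as }N\rightarrow\infty,
\]
uniformly in $x_{2},\ldots,x_{L_{0}}$. So for large $N$ none of these profiles is a NE.
\item The number
\[
N^{\ast}(\gamma,p)=\min\{n\geq2:G_{n}(\gamma)<0\}-1
\]
is finite, and $(\sigma^{D},\ldots,\sigma^{D})$ is a NE of $\Gamma(N,\gamma,p)$ iff $N\leq N^{\ast}(\gamma,p)$.
\end{enumerate}
\end{proposition}

\begin{proof}
By Proposition \ref{chain}, $\E_{n}\gamma^{\tau_{L}}\rightarrow0$ for fixed $L$. Letting first $n\rightarrow\infty$ and then $L\rightarrow\infty$ in (\ref{eqT}) gives $d_{n}\rightarrow-B$, uniformly in $x_{2},\ldots,x_{L_{0}}$. By (\ref{eqGd}), also $G_{n}\rightarrow-B<0$. Together with (\ref{eqG}), this proves the first part and the finiteness of $N^{\ast}$.

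If $N\leq N^{\ast}$, then by (\ref{eqG}) no one-round deviation from $\sigma^{D}$ pays at any state, so the profile is a NE. If $N>N^{\ast}$, let $n=N^{\ast}+1$. With positive probability, exactly one opponent of $P_{1}$, and nobody else, dies in each of the first $N-n$ rounds. Then $P_{1}$ gains by abstaining once on this event and otherwise following $\sigma^{D}$.
\end{proof}

\noindent The breakdown never occurs in the duel or the truel, but it can occur with four players.

\begin{proposition}
\label{small}\normalfont For all $\gamma,p\in(0,1)$, $N^{\ast}(\gamma,p)\geq3$. For fixed $\gamma$ and all sufficiently small $p$, $N^{\ast}(\gamma,p)=3$.
\end{proposition}

\begin{proof}
Put $\ell_{n}=1-v_{n}$. Then $\ell_{1}=0$, and (\ref{equ}) becomes
\begin{equation}
\ell_{n}=\gamma\left(1-\alpha_{n}+\sum_{m=2}^{n}\frac{m}{n}\,\pi_{n}(m)\,\ell_{m}\right).\label{eqloss}
\end{equation}
Thus $(1-\gamma q^{2})\ell_{2}=\gamma p$, and $G_{2}>0$. Since $\pi_{3}(2)\geq3pq^{2}$,
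\[
(1-\gamma q^{3})\ell_{3}\geq\left(1-\frac{p}{4}\right)\left(\gamma p+\gamma pq^{2}\ell_{2}\right)=\left(1-\frac{p}{4}\right)(1-\gamma q^{3})\ell_{2}.
\]
The variable $Y_{3}$ is binomial $(2,\frac{2q}{2-p})$. So by (\ref{eqG}), $G_{3}$ has the sign of
\[
p\ell_{2}+2q(\ell_{3}-\ell_{2})\geq p\ell_{2}\left(1-\frac{q}{2}\right)>0.
\]

Now fix $\gamma$ and let $p\rightarrow0$, with constants depending on $\gamma$. From (\ref{eqloss}), $\ell_{n}=\frac{\gamma p}{1-\gamma}+O(p^{2})$ for $n\in\{2,3,4\}$. For $n\in\{3,4\}$ we have $\pi_{n}(1)=O(p^{2})$, and $\pi_{n}(m)=O(p)$ for $m<n$. So the sum in (\ref{eqloss}) is $\alpha_{n}\ell_{n}+O(p^{3})$, and
\[
\ell_{n}=\frac{\gamma(1-\alpha_{n})}{1-\gamma\alpha_{n}}+O(p^{3}).
\]
Finally $\alpha_{4}-\alpha_{3}=p^{2}/12+O(p^{3})$, $\Pr(Y_{4}=2)=O(p)$ and $\Pr(Y_{4}\leq1)=O(p^{2})$. Hence $G_{4}$ has the sign of
\[
3(\ell_{4}-\ell_{3})+O(p^{3})=-\frac{\gamma p^{2}}{4(1-\gamma)}+O(p^{3}),
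\]
which is negative for small $p$.
\end{proof}

\noindent We turn to patient players. The incentive to shoot then varies on the scale $\ln n\asymp1/(1-\gamma)$.

\begin{proposition}
\label{scaling}\normalfont Fix $p\in(0,1)$. Along any sequence with $\gamma\uparrow1$, $n\rightarrow\infty$ and $(1-\gamma)\ln n\rightarrow c\in[0,\infty]$,
\begin{equation}
G_{n}(\gamma)=e^{-c/p}\left(d_{n}(1)+\kappa\right)-\kappa+o(1).\label{eqscale}
\end{equation}
\end{proposition}

\begin{proof}
Fix $L\geq2$. By Proposition \ref{chain}, $\gamma^{\tau_{L}}\rightarrow e^{-c/p}$ in probability. For each of the finitely many $m\leq L$ we have $d_{m}(\gamma)+B\rightarrow d_{m}(1)+\kappa$. The law of $(Z_{t})$ does not depend on $\gamma$. So, using (\ref{eqT}) first at $\gamma$ and then at $1$,
\begin{align*}
d_{n}(\gamma)+B&=e^{-c/p}\,\E_{n}\left[d_{Z_{\tau_{L}}}(1)+\kappa\right]+o(1)+O(L^{-1/3})\\
&=e^{-c/p}\left(d_{n}(1)+\kappa\right)+o(1)+O(L^{-1/3}).
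\end{align*}
Since $L$ is arbitrary, (\ref{eqGd}) gives the claim.
\end{proof}

\noindent Besides $N^{\ast}$, consider the largest group in which a single abstention from the free-for-all does not pay:
\[
\overline{N}(\gamma,p)=\max\{n\geq2:G_{n}(\gamma)\geq0\}.
\]
By the above, $3\leq N^{\ast}\leq\overline{N}<\infty$. Define
\[
c_{\pm}(p)=p\ln\left(1+\frac{\max(d_{\pm},0)}{\kappa}\right).
\]

\begin{proposition}
\label{main}\normalfont The following hold as $\gamma\uparrow1$.
\begin{enumerate}
\item For every $p\in(0,1)$, $(1-\gamma)\ln\overline{N}(\gamma,p)\rightarrow c_{+}(p)$, and $c_{+}(p)>0$.
\item For every $p\in(0,1)$, either $N^{\ast}(\gamma,p)$ stays bounded or
\begin{equation}
(1-\gamma)\ln N^{\ast}(\gamma,p)\rightarrow c_{-}(p).\label{eqmain}
\end{equation}
\item For $p\leq1/2$, (\ref{eqmain}) holds and
\[
0<p\ln\left(1+\frac{1-\frac{23}{12}p}{\kappa}\right)\leq c_{-}(p)\leq p\ln\left(1+\frac{1}{\kappa}\right).
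\]
\end{enumerate}
Moreover, both $c_{-}(p)$ and $c_{+}(p)$ equal $p\ln(2/p)+O(p^{2})$ as $p\rightarrow0$, with an absolute constant.
\end{proposition}

\begin{proof}
Put $\psi_{\pm}(c)=e^{-c/p}(d_{\pm}+\kappa)-\kappa$. Then $\psi_{\pm}(c)>0$ for $0\leq c<c_{\pm}$ and $\psi_{\pm}(c)<0$ for $c_{\pm}<c\leq\infty$.

Given $c\in(0,\infty)$, let $L=\lfloor e^{c/(1-\gamma)}\rfloor$, and let $n_{-}$ and $n_{+}$ minimize and maximize $d_{m}(1)$ over $\lambda L/2\leq m\leq L$. By Propositions \ref{window} and \ref{scaling},
\begin{equation}
(1-\gamma)\ln n_{\pm}\rightarrow c,\qquad G_{n_{\pm}}(\gamma)\rightarrow\psi_{\pm}(c).\label{eqnpm}
\end{equation}

\medskip\noindent\underline{\textbf{Part 1.}} By Proposition \ref{window}, $c_{+}>0$. For $0<c<c_{+}$, (\ref{eqnpm}) shows that eventually $\overline{N}\geq n_{+}$. So $\liminf(1-\gamma)\ln\overline{N}\geq c_{+}$. Suppose that $(1-\gamma)\ln\overline{N}\rightarrow c\in(c_{+},\infty]$ along some sequence. Then (\ref{eqscale}) gives $\limsup G_{\overline{N}}(\gamma)\leq\psi_{+}(c)<0$, contrary to the definition of $\overline{N}$.

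\medskip\noindent\underline{\textbf{Part 2.}} Each $G_{n}$ is a rational function of $\gamma$, so its sign is constant on some interval $(\gamma_{n},1)$. If this sign is negative for some $n$, then $N^{\ast}$ stays bounded. Otherwise $N^{\ast}\rightarrow\infty$, which we now assume.

For $c>c_{-}$, (\ref{eqnpm}) shows that eventually $N^{\ast}<n_{-}$. So $\limsup(1-\gamma)\ln N^{\ast}\leq c_{-}$. Suppose that $(1-\gamma)\ln N^{\ast}\rightarrow c\in[0,c_{-})$ along some sequence. Then (\ref{eqscale}) gives $\liminf G_{N^{\ast}+1}(\gamma)\geq\psi_{-}(c)>0$, contrary to the definition of $N^{\ast}$.

\medskip\noindent\underline{\textbf{Part 3.}} Let $p\leq1/2$. By Proposition \ref{positive} and (\ref{eqG}), $G_{n}(1)>0$ for every $n\geq2$. So $N^{\ast}\rightarrow\infty$ and (\ref{eqmain}) holds. The bounds on $c_{-}$ follow from $1-\frac{23}{12}p\leq d_{-}\leq1$.

Finally, Proposition \ref{positive} gives $|d_{\pm}-1|\leq2p$. Hence $1+d_{\pm}/\kappa=\frac{2}{p}(1+O(p))$ as $p\rightarrow0$, which proves the last claim.
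\end{proof}

\section{Some Additional Remarks\label{sec05}}

Why should a selfish player wish to spare an armed opponent? In a free-for-all he receives $p$ hits per round on average, whatever the size of the group. In a larger group these hits are more likely to arrive together, and he can only die once. Accordingly $\alpha_{n}$ \emph{increases} with $n$, from $1-p$ to $e^{-p}$. Killing an opponent therefore makes the coming rounds slightly more dangerous. It also improves the player's chance of being the last one alive.

Both effects are of order $n^{-2}$. But the cost starts at once, while the benefit arrives after about $(\ln n)/p$ rounds. This is the content of (\ref{eqscale}), which can be written as
\[
G_{n}(\gamma)=\theta\,d_{n}(1)-(1-\theta)\,\kappa+o(1),\qquad\theta=\gamma^{(\ln n)/p}.
\]
In the ring no two shots share a target, so the cost is absent. Note that the gain from one abstention is small, and our results concern exact equilibria.

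For $p\leq1/2$, the limits of many players and of patient players do not commute. For fixed $N$ the free-for-all is a NE for all $\gamma$ close to one, and for fixed $\gamma$ it fails to be one for all large $N$. In \cite{Kehagias} the duel is compared with the repeated Prisoner's Dilemma, where permanent defection is always an equilibrium and cooperation requires patience. In a crowd of random shooters the roles are reversed: peace is always an equilibrium, and it is permanent fighting that requires patience.

The assumption $p\leq1/2$ enters only through Proposition \ref{positive}. That proposition does need some restriction, since the formula for $a_{3}$ in (\ref{eqa3}) gives
\[
d_{3}(1)=\frac{3(2-3p)}{2(1+q+q^{2})},
\]
which is negative for $p>2/3$. This does not rule out the conclusion of Proposition \ref{main} for such $p$, because $G_{n}(1)$ combines several of the $d_{m}(1)$.

\section{Conclusion\label{sec06}}

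For equally accurate players, the always-shooting equilibrium of the discounted duel extends to every $N$ if the players shoot around a ring. If they aim at random, it extends only up to a finite size $N^{\ast}$. For $p\leq1/2$ this size is exponential in $1/(1-\gamma)$ as $\gamma\rightarrow1$, and we have identified the exponent.

Two questions remain open. First, we have not proved an exponential lower bound on $N^{\ast}$ for $p>1/2$. By Proposition \ref{main}, it would suffice to show that $G_{n}(1)>0$ for all $n$ and that $d_{-}>0$.

Secondly, Proposition \ref{finite} shows that an anonymous strategy which yields a NE for every $N$ must have $x_{n}<1$ for infinitely many $n$. We do not know whether it can still have $x_{n}>0$ for all $n$, so that the fight continues until at most one player is left.

\end{document}
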